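# Gaussian Width Bounds for Tracking Matrix Approximation over Distributed Sliding Windows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rows of a matrix arrive at $m$ sites, and a coordinator must continuously hold an $\varepsilon$-covariance sketch of the rows in a time-based sliding window. A window holds at most $N$ rows of dimension $d$, with squared norms in $[1,R]$, where $N$ and $R$ are known. Let $L=\log_2(2NR)$. The best previous protocols send $O(mdL/\varepsilon)$ words per window deterministically, or about $L/\varepsilon^2$ sampled rows. We give bounds in terms of the geometry of the rows. Suppose their directions lie in a known set of Gaussian width at most $\omega\in[1,\sqrt d]$; the value $\omega=\sqrt d$ covers all inputs. Then a deterministic one-way protocol sends $O(m\min\{\omega\sqrt d/\varepsilon,\ \omega^2/\varepsilon^2\}L)$ bits per window. On inputs fixed in advance, a randomized protocol that is correct at each time with probability $0.9$ sends $O((m+\min\{\omega\sqrt{md\log 2d}/\varepsilon,\ \omega^2/\varepsilon^2\})L)$ expected bits. We also prove lower bounds for small $\varepsilon$ and large windows, in the worst case over sets of width at most $\omega$. They match the deterministic bound up to a constant factor, and the randomized bound up to $O(\sqrt{\log 2d})$ when $m\le\omega^2/\varepsilon^2$. For $s$-sparse rows the deterministic complexity is $\Theta(m\sqrt{sd\log(2d/s)}\,L/\varepsilon)$ bits, provided also that $s\ge\max\{2,\log_2(2d/s)\}$ and that $\varepsilon$ is below a constant times $\sqrt{s/(d\log(2d/s))}$.**

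## I. Introduction

Monitoring systems often collect vectors at many locations and base their decisions on recent data only. Tasks such as principal component analysis and anomaly detection depend on these vectors through their covariance matrix. A central node therefore needs an up-to-date approximation of that matrix, and the main cost of providing one is communication.

Zhang, Huang, Wei, Zhang and Lin [1] formulated this task as tracking a covariance sketch over distributed sliding windows, and gave two families of protocols. Their sampling protocols send about $1/\varepsilon^2$ input rows for each doubling or halving of the total squared norm. Their deterministic protocols send $O(m/\varepsilon)$ dense $d$-dimensional vectors. Later work has reduced the update time of the deterministic approach but not its communication [4].

**Motivations.** Both bounds charge $d$ words for a row, although rows are often much simpler than arbitrary vectors.

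- **Sparse rows.** A document uses few words of the vocabulary. Sampling benefits from this, but it pays $1/\varepsilon^2$. The deterministic protocols pay only $1/\varepsilon$, but the eigenvectors they send are dense even when every row is sparse.
- **Other structured rows.** A row may be sparse in a wavelet basis, lie in one of several subspaces, or be a low-rank image written as a vector.

We show that one protocol can both profit from such structure and keep the $1/\varepsilon$ dependence, and we determine the gain in terms of Gaussian width.

### A. Problem definitions

| Notation | Description |
|---|---|
| $m,\ d,\ W$ | number of sites, row dimension, window size |
| $N,\ R,\ L$ | bound on rows per window, bound on squared norms, $\log_2(2NR)$ |
| $A_w$ | matrix of the active rows |
| $C,\ F$ | $A_w^TA_w$ and $\lVert A_w\rVert_F^2$ |
| $C_j,\ F_j$ | the same quantities for site $j$ |
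| $\mathcal U,\ \omega$ | set of row directions and its width parameter |

Table I: Symbols

**Notations.** We write rows as column vectors in formulas such as $aa^T$. The *mass* of a row is $\|a\|^2$. For matrices, $\|\cdot\|$ is the spectral norm and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. All hidden constants are absolute.

**Covariance sketch.** For $0<\varepsilon<1$, a matrix $B$ is an $\varepsilon$-covariance sketch of $A_w$ if $\|C-B^TB\|\le\varepsilon F$. It suffices to maintain a symmetric matrix $\hat C$ with
$$\|\hat C-C\|\le \varepsilon F/4. \tag{1}$$
To obtain $B$, keep the positive eigenvalues among the $\lceil 2/\varepsilon\rceil$ largest eigenvalues of $\hat C$ and take a square root. By Weyl's inequality, every discarded eigenvalue has absolute value at most $\varepsilon F/2+\varepsilon F/4$. So $B$ is an $\varepsilon$-covariance sketch with $O(1/\varepsilon)$ rows.

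**Tracking over distributed sliding windows.** Time proceeds in integer steps. In each step, every site receives a possibly empty batch of rows stamped with that step. At time $t$, a row is *active* if its timestamp lies in $(t-W,t]$. Every row has mass in $[1,R]$, and at most $N$ rows are active at once. All parameters are known to all parties. (The protocols of [1] do not need to know $N$ or $R$.)

After receiving its batch, each site may write to the coordinator. The coordinator reads these messages and may write to any sites. Those sites may reply, and so on until nobody speaks. The coordinator must then hold a sketch. A site sees only the step number, its rows, its random coins and the messages on its own channel. Messages are nonempty bit strings, and a broadcast counts as $m$ messages.

*Communication per window* is the largest number of bits sent in $W$ consecutive steps, in expectation for a randomized protocol. A randomized protocol must be correct at each fixed time with probability $0.9$, on every input fixed in advance. *Space* is the data-dependent state that a site keeps, counted in words that each hold a real number or a timestamp.

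**Row classes.** We assume that $a/\|a\|\in\mathcal U$ for every row $a$, where $\mathcal U$ is a known set of unit vectors. Its Gaussian width is
$$\mathrm{gw}(\mathcal U)=\mathsf E\sup_{u\in\mathcal U}\langle g,u\rangle,\qquad g\sim \mathcal N(0,I_d).$$
Our protocols work under either of the following conditions.

- **(G)** $\mathrm{gw}(\mathcal U)\le\omega$, where $1\le\omega\le\sqrt d$.
- **(S)** $\mathcal U=\{u:\|u\|=1,\ \|u\|_1^2\le s\}$ for an integer $1\le s\le d$, and $\omega^2=\min\{d,\ s\log_2(2d/s)\}$.

Every input satisfies (G) with $\omega=\sqrt d$. A union of $M$ subspaces of dimension $k$ has width $O(\sqrt{k+\log M})$. Condition (S) includes all rows with at most $s$ nonzero entries. Up to a constant it is a special case of (G) [12], and we treat it separately to obtain an explicit encoding.

### B. Our contributions

| Result | Communication per window | Space per site (words) |
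|---|---|---|
| Priority sampling [1] | $(\frac d{\varepsilon^2}\log\frac1\varepsilon+m)L$ words | $\frac d{\varepsilon^2}L\log\frac1\varepsilon$ |
| DA2 [1] | $\frac{md}{\varepsilon}L$ words | $\frac d{\varepsilon^2}L$ |
| Deterministic (Theorem 1) | $m\min\{\frac{\omega\sqrt d}\varepsilon,\frac{\omega^2}{\varepsilon^2}\}L$ bits | $\frac d\varepsilon L$ |
| Randomized (Theorem 2) | $(m+\min\{\frac{\omega\sqrt{md\log 2d}}\varepsilon,\frac{\omega^2}{\varepsilon^2}\})L$ bits | $\frac d\varepsilon L$ |
| Deterministic lower bound (Theorem 3) | $m\min\{\frac{\omega\sqrt d}\varepsilon,\frac{\omega^2}{\varepsilon^2}\}L$ bits | |
| Randomized lower bound (Theorem 3) | $\min\{\frac{\omega\sqrt{md}}\varepsilon,\frac{\omega^2}{\varepsilon^2}\}L$ bits | |

Table II: Asymptotic bounds. Theorems 1 and 2 assume (G) or (S). The lower bounds hold for some set of width at most $\omega$, under condition (4) of Section IV.

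**Deterministic tracking with one-way communication.** Theorem 1 replaces the factor $d$ in the deterministic bound of [1] by $\omega\sqrt d$, and it counts bits instead of words. For $s$-sparse rows the saving is $\sqrt{d/s}$, up to a logarithmic factor. The main idea is to give every message a price equal to its length. A site sends a message only if it lowers the squared Frobenius norm of the site's error in proportion to that price. Generic chaining supplies enough cheap messages to keep this norm from growing quickly.

**Sampling based.** Theorem 2 samples from the deterministic encodings and replaces $m$ by $\sqrt{m\log 2d}$ in the first term of the minimum. For $s$-sparse rows, and ignoring logarithms, the protocols of [1] cost $\min\{md/\varepsilon,\ m+s/\varepsilon^2\}$, while ours costs at most $m+\sqrt{msd}/\varepsilon$. At $\varepsilon=s/(md)$ this is a saving of $\sqrt{md/s}$.

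**Lower bounds.** For small $\varepsilon$ and large windows, Theorem 3 shows that no deterministic protocol, even a two-way one, improves on Theorem 1 for all sets of a given width. Theorem 4 treats sparse rows. In the range stated in the abstract, it shows that even the factor $\sqrt{\log(2d/s)}$ is necessary.

### C. Related work

Frequent Directions (FD) [3] computes a covariance sketch of a single stream in $O(d/\varepsilon)$ space. Yin et al. [5] extend it to sliding windows by storing timestamped directions at geometrically spaced thresholds. We borrow the shrinking step of FD and this use of timestamps. For sparse inputs, [9] improves the running time of FD but not its size. Braverman et al. [10] sample entries of numerically sparse matrices, and their bound also contains a term of the form $\sqrt{sd}/\varepsilon$. They approximate the matrix itself, offline.

Distributed matrix tracking without expiration was introduced in [2]. Sliding windows were treated for simple aggregates in [8] and for matrices in [1]. AeroSketch [4] speeds up these matrix protocols with the same asymptotic communication. A $\sqrt m$ saving from randomization is known for tracking counts, frequencies and ranks [7]. Huang et al. [6] obtain such a saving for computing a covariance sketch once, and they prove a deterministic lower bound of order $md/\varepsilon$ in high dimension. The bounds of [4] and [6] do not depend on the structure of the rows.

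Our encoder is a form of matching pursuit [13], with a codebook built from Talagrand's theorem [11]. Randomized telescoping over accuracy levels is due to Rhee and Glynn [14], among others. It has been used for gradient compression [15], and [16] uses multilevel telescoping for distributed norm estimation. Our lower bounds rest on the rectangle property of protocols, as do those of [6] and [17]. The sparse instance groups equal columns in the manner of the Four Russians and Mailman algorithms [18].

**Outline.** Section II gives the deterministic protocol, Section III the sampling protocols, and Section IV the lower bounds. Section V concludes.

## II. Deterministic methods

We first construct the messages, then encode a stream of bounded mass, and finally handle expiration. Throughout, put
$$\Phi(\eta)=\min\{\omega\sqrt d/\eta,\ \omega^2/\eta^2\}.$$

### A. A codebook with prices

**Definition 1.** A *codebook* is a countable collection of *atoms*. An atom $Z$ is a symmetric matrix of rank at most 2 with $\|Z\|_F=1$. It has a *price* $k(Z)\ge\omega^2$ and a prefix-free codeword of $O(k(Z))$ bits. Given $\rho>0$, the atom is *heavy* for a matrix $D$ if $|\langle Z,D\rangle|\ge\rho\sqrt{k(Z)}$.

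**Lemma 1.** *For every symmetric $k\times k$ matrix $D$ there is a unit vector $v$, described by $O(k)$ bits, with $|v^TDv|\ge\|D\|/2$.*

*Proof:* Let $x$ be a unit eigenvector with $|x^TDx|=\|D\|$. Round its coordinates toward zero to multiples of $1/(8\sqrt k)$, obtaining $y$. Then $\|y\|\le1$ and $\|x-y\|\le1/8$, so $|y^TDy|\ge\frac34\|D\|$. Take $v=y/\|y\|$. The integer vector $8\sqrt k\,y$ has $\ell_1$ norm at most $8k$, so writing its entries in unary takes $O(k)$ bits. ∎

We use the majorizing measure theorem [11] in the following form. There is an absolute constant $K_0$ such that every bounded $\mathcal U\subset\mathbb R^d$ has subsets $U_0,U_1,\dots$ with $|U_i|\le2^{2^i}$ and
$$\sum_{i\ge0}2^{i/2}\operatorname{dist}(u,U_i)\le K_0\,\mathrm{gw}(\mathcal U)\quad\text{for all }u\in\mathcal U. \tag{2}$$

**Lemma 2.** *Let $K=\max\{8,2+5K_0\}$. Under (G) or (S) there is a codebook with the following property. For every symmetric $D$, every $u\in\mathcal U$ and every $\rho>0$, if $\|D\|>2\rho\sqrt d$ or $|u^TDu|>K\rho\omega$, then some atom is heavy for $D$.*

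*Proof:* Include the atoms $vv^T$ for all vectors $v$ that Lemma 1 can produce with $k=d$, at price $d$. These handle the case $\|D\|>2\rho\sqrt d$.

Under (G), let $i_0=\lceil\log_2\omega^2\rceil$ and add two kinds of atoms:

- $xx^T$ for $x\in U_{i_0}$, at price $2^{i_0}$;
- $(xx^T-yy^T)/\|xx^T-yy^T\|_F$ for $i>i_0$, $x\in U_i$ and $y\in U_{i-1}$ with $xx^T\ne yy^T$, at price $2^i$.

A codeword gives the kind of atom, the number $i$ in unary, and the indices of the points. This takes $O(2^i)$ bits.

Suppose no atom is heavy. Let $x_i$ be a point of $U_i$ nearest to $u$, and let $\delta_i=\|u-x_i\|$. By (2), $x_i\to u$. Also
$$\|x_ix_i^T-x_{i-1}x_{i-1}^T\|_F\le2\|x_i-x_{i-1}\|\le 2(\delta_i+\delta_{i-1}).$$
Telescoping and (2) give
$$|u^TDu|\le\rho\,2^{i_0/2}+2\rho\sum_{i>i_0}2^{i/2}(\delta_i+\delta_{i-1})\le(2+5K_0)\rho\omega .$$

Under (S), add instead the atoms $vv^T$, where $v$ is a vector from Lemma 1 placed on a set of at most $2s$ coordinates, at price $\omega^2$. The set and the vector together take $O(\omega^2)$ bits.

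Sort the coordinates of $u$ by decreasing magnitude and cut them into groups $S_1,S_2,\dots$ of size $s$, the last possibly smaller. Then $\|u_{S_{i+1}}\|\le\|u_{S_i}\|_1/\sqrt s$, so $\sum_i\|u_{S_i}\|\le2$. Hence
$$|u^TDu|\le4\max_{i,i'}\|D_{S_i\cup S_{i'}}\|,$$
where $D_S$ is the principal submatrix on $S$. If $|u^TDu|>8\rho\omega$, one of these submatrices has norm above $2\rho\omega$, and Lemma 1 yields a heavy atom. ∎

Under (S), a heavy atom is found with $O(d^2)$ eigenvector computations and no stored table. Under (G), the fixed sets $U_i$ may be very large, and we make no claim about running time.

### B. Encoding one block

**High level idea.** The encoder reads rows of total mass at most 1 and emits *terms* $cZ$, where $Z$ is an atom. It keeps the part $D$ of its input that has not yet been emitted. Adding $w\,uu^T$ raises $\|D\|_F^2$ by about $2w\,u^TDu$. Before each addition, the encoder makes $u^TDu$ small by subtracting heavy atoms. Every bit it emits lowers $\|D\|_F^2$ by $\Omega(\rho^2)$.

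Given an accuracy $\eta\in(0,1]$, set
$$K_1=2K+1,\qquad \rho=\max\Big\{\frac{\eta}{4\sqrt d},\ \frac{\eta^2}{4K_1\omega}\Big\},\qquad \ell=\lceil6K_1/\eta\rceil .$$
Cut each row into *pieces* $(w,u)$, where $u$ is its direction and the weights $w\le\rho\omega$ sum to its mass.

**Algorithm 1** Block encoder

```
 1: D = 0
 2: for each piece (w, u) do
 3:     CLEAN(u);  D = D + w·uuᵀ;  SHRINK();  CLEAN(u)

 4: procedure CLEAN(u)
 5:     while ‖D‖ > 2ρ√d or |uᵀDu| > Kρω do
 6:         take a heavy atom Z;  c = sign(⟨Z,D⟩)·ρ·√k(Z)
 7:         emit cZ;  D = D − cZ;  SHRINK()

 8: procedure SHRINK()
 9:     while rank(D) > ℓ do
10:         δ = least absolute value of a nonzero eigenvalue of D
11:         move every nonzero eigenvalue of D toward 0 by δ
```

A term is described by a sign and a codeword. We call the list of emitted terms the *code*.

**Lemma 3.** *On any input of total mass at most 1, Algorithm 1 satisfies the following.*

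*(a) The terms obey $\sum c^2\le K_1\rho\omega$, and the code has $O(\omega/\rho)=O(\Phi(\eta))$ bits.*

*(b) After each piece, $\|\sum w\,uu^T-\sum cZ\|\le\eta$, where the sums run over the pieces read and the terms emitted so far.*

*(c) The encoder and its code, with one timestamp per term, occupy $O(d/\eta)$ words.*

*Proof:* When a piece is added, $|u^TDu|\le K\rho\omega$. So $\|D\|_F^2$ rises by $2w\,u^TDu+w^2\le K_1\rho\omega\,w$. Emitting a term lowers it by $2|c||\langle Z,D\rangle|-c^2\ge c^2$. Shrinking never raises it. At all times, therefore,
$$\|D\|_F^2+\sum c^2\le K_1\rho\omega. \tag{3}$$
Since $|c|\ge\rho\omega$, the loop in CLEAN terminates. Since $c^2=\rho^2k(Z)$, the prices sum to at most $K_1\omega/\rho$. This proves (a).

From (3) and $|c|\ge\rho\omega$ we also get $\sum|c|\le K_1$. An atom has nuclear norm at most $\sqrt2$. So pieces and terms together raise the nuclear norm of $D$ by at most $1+\sqrt2K_1\le3K_1$. One execution of line 11 lowers the nuclear norm by at least $\ell\delta$, and changes $D$ by a matrix of spectral norm $\delta$. All these changes therefore sum to a matrix of spectral norm at most $3K_1/\ell\le\eta/2$.

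After CLEAN, the loop condition and (3) give $\|D\|\le\min\{2\rho\sqrt d,\sqrt{K_1\rho\omega}\}\le\eta/2$. The input minus the output equals $D$ plus the amounts removed by shrinking, which proves (b).

For (c), $D$ has rank at most $\ell+2$ and is stored in factored form. The code has $O(d/\eta)$ bits, and hence $O(d/\eta)$ terms. ∎

For a block of mass at most $H$, we divide the weights by $H$ and multiply the terms by $H$. The error becomes $\eta H$ and the code length is unchanged.

### C. Tracking a sliding window

**Blocks and scales.** Fix a site $j$. Lay its rows along the real line in order of arrival, each occupying an interval as long as its mass. Let $\mu(t)$ be the mass received by time $t$. The active rows occupy the *active interval* $(\mu(t-W),\mu(t)]$.

The *scales* are $0,1,2,4,\dots,2^{\lceil\log_2NR\rceil}$. For each scale $H\ge1$, cut the line into blocks $((i-1)H,iH]$, splitting rows where necessary. The site encodes every block with Algorithm 1 and stamps each term with the timestamp of the row being read. It retains the current encoder and the codes of the last two blocks.

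A scale $H\ge1$ *covers* if the active interval meets at most two of its blocks. Scale $0$ covers if the active interval is empty. Blocks are nested, so every scale above a covering scale also covers. The largest scale always covers.

Let $H_j=H_j(t)$ be the smallest covering scale. The site can compute it from its last arrival time and the times at which $\mu$ reached the last three block boundaries of each scale. A *stint* is a maximal run of steps during which $H_j$ is constant.

The *view* of the site is the list of terms with active timestamps in the last two blocks of scale $H_j$. It is empty if $H_j=0$. Let $Y_j$ be the sum of the terms in the view.

**Lemma 4.** *At all times, $F_j/2\le H_j\le2F_j$ and $\|Y_j-C_j\|\le4\eta H_j$.*

*Proof:* The case $H_j=0$ is trivial. Otherwise two blocks contain the active interval, so $F_j\le2H_j$. If $H_j=1$, some row is active and $F_j\ge1$. If $H_j\ge2$, the active interval meets three blocks of length $H_j/2$ and so contains one of them. In both cases $H_j\le2F_j$.

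In each of the last two blocks, the active part is the prefix up to time $t$ minus the prefix up to time $t-W$. The same holds for the terms. Apply Lemma 3(b) to these four prefixes. ∎

In the rest of Sections II and III, $J=[T,T+W]$ is an arbitrary interval of steps. We bound the communication in steps $T+1,\dots,T+W$.

**Lemma 5.** *For each site:*

*(a) At most 13 stints of each scale meet $J$.*

*(b) During $J$, the position of $H_j$ in the list of scales has total variation $O(L)$.*

*(c) All views of scale $H$ during $J$ draw their terms from four fixed blocks.*

*Proof:* For $t\in J$ we have $\mu(t-W)\le\mu(T)\le\mu(t)$. Fix $H\ge1$ and put
$$x(t)=\lceil\mu(t)/H\rceil-\lfloor\mu(T)/H\rfloor,\qquad y(t)=\lfloor\mu(T)/H\rfloor-\lfloor\mu(t-W)/H\rfloor .$$
These are nonnegative integers, $x$ is nondecreasing, and $y$ is nonincreasing. Scale $H$ covers exactly when $x+y\le2$. This depends only on $\min\{x,3\}$ and $\min\{y,3\}$, so it changes at most six times. Scale $0$ covers exactly when $\mu(t-W)=\mu(T)$ and $\mu(t)=\mu(T)$, which changes at most twice.

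A stint of scale $H$ can begin only when $H$ or the preceding scale changes status. This gives (a). The position of $H_j$ is the number of scales that do not cover, which gives (b). When $H$ covers, $x\in\{0,1,2\}$, so the current block is one of three consecutive blocks. This gives (c). ∎

**The protocol.** The coordinator keeps a copy of every view as a queue.

1. When a stint begins, the site reports the change in the position of $H_j$ in unary. The coordinator clears the queue, and the site sends its whole view.
2. During a stint, the site sends each new term. It sends an $O(1)$-bit signal whenever the oldest term in the queue expires.

No timestamps are transmitted. If a block is dropped during a stint, the active interval no longer meets it, so all its terms have expired. The copy is therefore exact at the end of every step.

**Theorem 1.** *Under (G) or (S), there is a deterministic one-way protocol that maintains an $\varepsilon$-covariance sketch at all times. It sends*
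$$O\Big(m\min\Big\{\frac{\omega\sqrt d}{\varepsilon},\ \frac{\omega^2}{\varepsilon^2}\Big\}L\Big)$$
*bits per window and uses $O(dL/\varepsilon)$ words per site.*

*Proof:* Take $\eta=\varepsilon/32$ and $\hat C=\sum_jY_j$. Lemma 4 gives $\|\hat C-C\|\le8\eta F$, which is (1).

In one stint, each term is sent at most once and removed at most once. By Lemmas 5(c) and 3(a), a stint costs $O(\Phi(\eta))$ bits within $J$. By Lemma 5(a), $O(L)$ stints of each site meet $J$. By Lemma 5(b), the scale reports cost $O(L)$ bits per site. The space bound is Lemma 3(c) summed over the $O(L)$ scales. ∎

## III. Sampling algorithms

Theorem 1 allows the errors of different sites to add up. We now make most of each site's error random with mean zero, so that the errors partly cancel. The two protocols below both need a rough estimate of the total mass.

### A. Tracking the total mass

Sites report their scales as before. The coordinator therefore knows $G=\sum_jH_j$, which lies in $[F/2,2F]$. It keeps a reference value $\bar F$, initially $0$.

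Whenever $G\notin[\bar F/32,32\bar F]$, it resets $\bar F$ to the largest power of two not exceeding $G$, or to $0$ if $G=0$. It broadcasts the change of position in the list $0,1,2,4,\dots$ in unary. A reset starts a new *epoch*. A *segment* of a site is a nonempty intersection of one of its stints with an epoch. Segments depend only on the input. When $\bar F=0$, no row is active and the estimate is zero.

A site draws fresh coins for each segment. If its scale changes, it reports the change and waits for an acknowledgement, which carries any new $\bar F$, before sending terms. If its scale is unchanged, it sends its updates at once, and a reset may follow in the same step. We charge such updates to the preceding segment. That segment belongs to the same stint, so Lemma 5(c) still applies.

**Lemma 6.**

*(a) At the end of every step, $F/64\le\bar F\le64F$ and $\sum_jH_j\le32\bar F$.*

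*(b) $O(L)$ epochs meet $J$. Reports, acknowledgements and broadcasts cost $O(mL)$ bits per window.*

*(c) Fix an epoch. The sum of $H_j$ over all its segments that meet $J$, taken over all sites, is $O(\bar F)$.*

*Proof:* Part (a) follows from the reset rule.

For $t\in J$, split $F(t)$ into the active mass that arrived by time $T$ and the mass that arrived later. The first part is nonincreasing and the second is nondecreasing. Their maximum $f$ is therefore first nonincreasing and then nondecreasing. It takes values in $\{0\}\cup[1,NR]$, and $f/2\le G\le4f$.

At a reset, $f/4\le\bar F\le4f$. So between consecutive resets in $J$, the value of $f$ changes by a factor of more than 2, or moves to or from $0$. This can happen only $O(L)$ times.

At each reset, the position of $\bar F$ is within $O(1)$ of $\log_2(1+f)$, whose total variation on $J$ is $O(L)$. Hence the broadcasts take $O(L)$ bits per site. Lemma 5(b) bounds the reports and acknowledgements. This proves (b).

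For (c), let $[t_1,t_2]$ be the intersection of the epoch with $J$. By Lemmas 5(a) and 4, site $j$ contributes at most $26\max H_j\le52\max F_j$, with maxima over $[t_1,t_2]$. Since $t_2-t_1\le W$, any row active in $[t_1,t_2]$ is active at $t_1$ or at $t_2$. Thus $\sum_j\max F_j\le F(t_1)+F(t_2)\le128\bar F$. ∎

### B. Sampling accuracy levels

Let $\lambda=\ln(20d)$ and assume $m\ge\lambda$. Each site runs the structure of Section II at every accuracy $2^{-i}$ with $1\le i\le\lceil\log_2(2^{16}/\varepsilon)\rceil$. The space is a geometric sum, $O(dL/\varepsilon)$ words in total.

Let $Y_{j,i}$ be the sum of the view at accuracy $2^{-i}$, and let $Y_{j,0}=0$. Put $z_{j,i}=2^{-i}H_j$ and $\Delta_{j,i}=Y_{j,i}-Y_{j,i-1}$. By Lemma 4,
$$\|Y_{j,i}-C_j\|\le4z_{j,i}\quad(i\ge0),\qquad\|\Delta_{j,i}\|\le12z_{j,i}\quad(i\ge1).$$

Set $\tau=\varepsilon\bar F/2^{16}$ and $\sigma=\tau/\sqrt{m\lambda}$. Let $I_j$ be the least $i\ge0$ with $z_{j,i}\le\tau(H_j/\bar F+1/m)$. This level is at most $\lceil\log_2(2^{16}/\varepsilon)\rceil$.

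At the start of a segment, site $j$ draws independent bits $\xi_{j,i}$ for $1\le i\le I_j$, with
$$\Pr[\xi_{j,i}=1]=p_{j,i}=\min\{1,(z_{j,i}/\sigma)^{3/2}\}.$$
If all the bits are zero, it sends no terms in this segment. Otherwise, let $i^*$ be the largest selected level. The site sends $\xi_{j,1},\dots,\xi_{j,i^*}$ and maintains copies of the views of levels $1,\dots,i^*$ at the coordinator. It tags each message of level $i$ with $i^*-i$ in unary. The coordinator uses
$$\hat C=\sum_j\sum_{i=1}^{I_j}\frac{\xi_{j,i}}{p_{j,i}}\Delta_{j,i}.$$

**Analysis.** We use the matrix Bernstein inequality [19]. Let $X_1,X_2,\dots$ be finitely many independent symmetric $d\times d$ matrices of mean zero, with $\|X_i\|\le M$ and $\|\sum\mathsf EX_i^2\|\le v$. Then
$$\Pr\Big[\big\|\textstyle\sum X_i\big\|\ge x\Big]\le2d\exp\Big(-\frac{x^2/2}{v+Mx/3}\Big).$$

**Lemma 7.** *If $m\ge\lambda$, this protocol satisfies (1) at each fixed time with probability at least $0.9$. It sends $O((m+\omega\sqrt{md\lambda}/\varepsilon)L)$ expected bits per window.*

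*Proof:* The sum telescopes in expectation, so $\mathsf E\hat C=\sum_jY_{j,I_j}$. By Lemma 6(a), this is within $4\tau(32+1)=132\tau$ of $C$.

Let $X_{j,i}=(\xi_{j,i}/p_{j,i}-1)\Delta_{j,i}$. This vanishes unless $z_{j,i}<\sigma$. The minimality of $I_j$ gives $z_{j,i}>\tau/(2m)$ for $1\le i\le I_j$. Therefore
$$\|X_{j,i}\|\le12\sigma^{3/2}z_{j,i}^{-1/2}\le17\tau\,m^{-1/4}\lambda^{-3/4}\le17\tau/\lambda,$$
$$\sum_{j,i}\|\mathsf EX_{j,i}^2\|\le144\,\sigma^{3/2}\sum_j\sum_{i:\,z_{j,i}<\sigma}z_{j,i}^{1/2}\le500\,m\sigma^2=500\tau^2/\lambda .$$
Bernstein's inequality with $x=40\tau$ gives failure probability at most $2de^{-\lambda}=0.1$. Outside this event the error is at most $172\tau\le\varepsilon F/4$.

Within $J$, a segment with largest selected level $i^*$ costs
$$\sum_{i\le i^*}(i^*-i+1)\,O(2^i\omega\sqrt d)=O(2^{i^*}\omega\sqrt d)$$
bits. Its expected cost is thus at most $O(\omega\sqrt d)$ times
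$$\sum_ip_{j,i}2^i=H_j\sum_i\min\{z_{j,i}^{-1},\ z_{j,i}^{1/2}\sigma^{-3/2}\}=O(H_j/\sigma).$$
The last sum decreases geometrically on both sides of $z_{j,i}=\sigma$. By Lemma 6(c), an epoch costs $O(\omega\sqrt d\,\bar F/\sigma)=O(\omega\sqrt{md\lambda}/\varepsilon)$ expected bits within $J$. Lemma 6(b) completes the proof. ∎

### C. Sampling individual terms

For many sites, a simpler method is better. Use the single accuracy $\eta=\varepsilon/64$, with the corresponding $\rho$. In each segment, site $j$ forwards each term of its view independently with probability
$$p_j=\min\Big\{1,\ \frac{K_2\,\rho\omega H_j}{\varepsilon^2\bar F}\Big\},$$
where $K_2$ is a large constant. It signals expiration only for forwarded terms. The coordinator divides each term by $p_j$ and adds them up.

**Lemma 8.** *This protocol satisfies (1) at each fixed time with probability at least $0.9$. It sends $O((m+\omega^2/\varepsilon^2)L)$ expected bits per window.*

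*Proof:* The mean $\mathsf E\hat C=\sum_jY_j$ is within $\varepsilon F/8$ of $C$. A view uses two blocks, so Lemma 3(a) and independence give
$$\mathsf E\|\hat C-\mathsf E\hat C\|_F^2\le\sum_{j:\,0<p_j<1}\frac{2K_1\rho\omega H_j^2}{p_j}\le\frac{2K_1\varepsilon^2\bar F}{K_2}\sum_jH_j\le\frac{256K_1}{K_2}\varepsilon^2F^2 .$$
Take $K_2=640\cdot256K_1$. By Markov's inequality, $\|\hat C-\mathsf E\hat C\|_F\le\varepsilon F/8$ with probability at least $0.9$.

Within $J$, a segment costs $O(p_j\omega/\rho)=O(\omega^2H_j/(\varepsilon^2\bar F))$ expected bits. Now apply Lemma 6(b) and (c). ∎

**Theorem 2.** *Under (G) or (S), there is a randomized protocol that, on every input fixed in advance, holds an $\varepsilon$-covariance sketch at each fixed time with probability at least $0.9$. It sends*
$$O\Big(\Big(m+\min\Big\{\frac{\omega\sqrt{md\log2d}}{\varepsilon},\ \frac{\omega^2}{\varepsilon^2}\Big\}\Big)L\Big)$$
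*expected bits per window and uses $O(dL/\varepsilon)$ words per site.*

*Proof:* If the second term of the minimum is smaller, use Lemma 8. Otherwise use Lemma 7 when $m\ge\lambda$. When $m<\lambda$, use Theorem 1 and note that $m\le\sqrt{m\lambda}$. ∎

**Boosting the success probability.** Run $O(\log(1/\delta))$ independent copies of any protocol with success probability $0.9$. Except with probability $\delta$, more than half of the matrices $B^TB$ are within $\varepsilon F$ of $C$. Output the one that is the center of the smallest ball containing more than half of them. That ball has radius at most $2\varepsilon F$ and contains a good output, so the error is at most $3\varepsilon F$.

## IV. Lower bounds

The bounds in this section allow two-way communication, shared randomness and unlimited space. We assume
$$d\ge4,\qquad\varepsilon\le1/2000,\qquad W\ge N\ge(m/\varepsilon)^6\log_2^2(2R). \tag{4}$$
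The hard inputs contain rows with equal timestamps.

### A. One time step

**Lemma 9.** *Let $n$ sites hold independent uniform vectors $X_1,\dots,X_n\in\{\pm1\}^\nu$. Suppose that after the communication of one step the coordinator outputs $\hat X$, and that either*

*(a) $\|\hat X-\sum_jX_j\|\le n\sqrt\nu/100$ always, or*

*(b) $\|\hat X-\sum_jX_j\|\le\sqrt{n\nu}/10$ with probability at least $1-10^{-5}$.*

*Then the expected communication is at least $n\nu/1000$ bits.*

*Proof:* Suppose it is smaller. Fix all random coins. Let $Q_j$ be the set of inputs on which site $j$, given the messages it received, would send exactly the messages it did. This set depends only on the transcript of channel $j$. The inputs that produce the same execution are exactly $Q_1\times\dots\times Q_n$. So, given the coins and the execution, the $X_j$ are independent and uniform on the $Q_j$.

Call site $j$ *open* if $|Q_j|\ge2^{\nu/2}$. A channel has at most $9^{\nu/16}$ transcripts with at most $\nu/16$ bits. To see this, label each bit with its sender and with whether it ends a message, and pad with a ninth symbol. A transcript for which the site is not open has probability less than $2^{-\nu/2}$. Hence the probability that the site is not open and its transcript is this short is at most $9^{\nu/16}2^{-\nu/2}<0.813$.

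By Markov's inequality, the expected number of channels carrying more than $\nu/16$ bits is at most $0.016n$. Averaging over the coins, the expected number of open sites exceeds $n/6$.

*(a)* Take an execution with at least $n/6$ open sites. The Sauer–Shelah lemma [20] states that a subset of $\{\pm1\}^\nu$ with more than $\sum_{i\le k}\binom\nu i$ elements realizes all sign patterns on some $k+1$ coordinates. Since $\sum_{i\le\nu/10}\binom\nu i<2^{\nu/2}$, each open $Q_j$ realizes all patterns on more than $\nu/10$ coordinates.

Let $\zeta\in\{\pm1\}^\nu$ be uniform. For an open site, choose $x_j\in Q_j$ to agree with $\zeta$ on those coordinates, as a function of those coordinates only. Then $\mathsf E\langle\zeta,x_j\rangle\ge\nu/10$. For every other site, fix any $x_j\in Q_j$. All these inputs produce the same output $\hat X$, and
$$\mathsf E\Big\langle\zeta,\sum_jx_j-\hat X\Big\rangle\ge n\nu/60 .$$
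Since $\|\zeta\|=\sqrt\nu$, some input has error at least $n\sqrt\nu/60$, a contradiction.

*(b)* For an open site, let $\pi_i$ be the conditional probability that coordinate $i$ of $X_j$ is $1$, and let $h$ be the binary entropy. Subadditivity of entropy gives $\sum_ih(\pi_i)\ge\nu/2$. Pinsker's inequality gives $(2\pi_i-1)^2\le2\ln2\,(1-h(\pi_i))$. So the conditional variances of the coordinates sum to at least $(1-\ln2)\nu\ge\nu/4$.

Draw a second input $X'$ independently and uniformly from $Q_1\times\dots\times Q_n$. It has the same joint distribution with the coins and the execution as $X$. Put $V=\|\sum_jX_j-\sum_jX_j'\|^2$. Conditional independence gives
$$\mathsf EV\ge2\cdot\frac n6\cdot\frac\nu4=\frac{n\nu}{12}.$$

A sum of $n$ independent signs has fourth moment at most $3n^2$. Hence $\mathsf EV^2\le16\,\mathsf E\|\sum_jX_j\|^4\le48n^2\nu^2$. Except with probability $2\cdot10^{-5}$, the output is accurate for both $X$ and $X'$, and then $V\le0.04\,n\nu$. By Cauchy–Schwarz,
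$$\mathsf EV\le\big(0.04+\sqrt{96\cdot10^{-5}}\big)n\nu<0.072\,n\nu,$$
a contradiction. ∎

### B. From one step to a window

**Definition 2.** The set $\mathcal U$ has an *$(r,q,b,\alpha)$-embedding* if, for every $X\in\{\pm1\}^{r\times q}$, there is a list of at most $b$ vectors $u\in\mathcal U$ for which a fixed $r\times q$ submatrix of $\sum uu^T$ equals $\alpha X$. Here $\alpha>0$. The *gain* of the embedding is $\gamma=\alpha\sqrt q/b$.

Since $\alpha\sqrt q\le\|\alpha X\|\le b$, the gain is at most 1.

**Lemma 10.** *Assume (4). Suppose $\mathcal U$ has an embedding with $b\le\varepsilon^{-2}$ and $z:=\gamma/(200\varepsilon)\ge1$. Then deterministic protocols need $\Omega(m\,z\,rq\,L)$ bits per window, and randomized protocols need $\Omega(\min\{\sqrt m\,z,\ z^2\}\,rq\,L)$ expected bits per window.*

*Proof:* In the deterministic case, let $n=m$ and $P=\lfloor z\rfloor$. In the randomized case, let $n=\min\{m,\lfloor z^2\rfloor\}$ and $P=\lfloor z/\sqrt n\rfloor$. In that case we first boost the protocol to error $3\varepsilon$ and failure probability $10^{-5}$, at a constant factor in cost.

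Let $k_0=\lfloor\log_2R\rfloor$. The input has stages $k=0,\dots,k_0+\lfloor\frac12\log_2N\rfloor$, each lasting $P$ steps. There are $\Omega(L)$ stages. In each step of stage $k$, each of the first $n$ sites receives the list for a fresh uniform matrix $X_j$, with mass $2^k$ on every vector. For $k\le k_0$ this is one row per vector. For $k>k_0$ it is $2^{k-k_0}$ identical rows of mass $2^{k_0}$.

We have $Pnb\le m\varepsilon^{-3}/200$. By (4), the number of rows and the number of steps are both at most $Pnb\,(k_0+1+2\sqrt N)\le N\le W$. So the input is valid and fits in one window.

Consider a step of stage $k$, and regard all earlier inputs as shared coins. Then $F\le2^{k+1}Pnb$. Take the designated submatrix of $B^TB$, subtract the contribution of the earlier inputs, and divide by $2^k\alpha$. If the covariance error is at most $\varepsilon'$, this estimates $\sum_jX_j$ with spectral error at most $2\varepsilon'Pn\sqrt q/\gamma$. The Frobenius error is at most $\sqrt r$ times as large.

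Put $\nu=rq$. In the deterministic case $\varepsilon'=\varepsilon$, and the Frobenius error is at most $n\sqrt\nu/100$. In the randomized case $\varepsilon'=3\varepsilon$, and it is at most $0.03\sqrt{n\nu}$. By Lemma 9, every step costs $\Omega(n\nu)$ expected bits. Summing over the $\Omega(PL)$ steps and fixing a worst input gives both bounds. ∎

### C. Hard row classes

**Theorem 3.** *Assume (4). For every $1\le\omega\le\sqrt d$ there is a set $\mathcal U$ with $\mathrm{gw}(\mathcal U)\le\omega$ on which deterministic and randomized protocols need, respectively,*
$$\Omega\Big(m\min\Big\{\frac{\omega\sqrt d}{\varepsilon},\frac{\omega^2}{\varepsilon^2}\Big\}L\Big)\quad\text{and}\quad\Omega\Big(\min\Big\{\frac{\omega\sqrt{md}}{\varepsilon},\frac{\omega^2}{\varepsilon^2}\Big\}L\Big)$$
*bits per window.*

*Proof:* Let $q=\min\{d-1,\lfloor(\omega/(600\varepsilon))^2\rfloor\}$ and $\beta=\omega/(2\sqrt q)$. Then $q\ge\omega^2/2$, so $\beta^2\le1/2$. Let $\mathcal U$ consist of the vectors
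$$\big(\sqrt{1-\beta^2},\ \beta X/\sqrt q,\ 0,\dots,0\big),\qquad X\in\{\pm1\}^q .$$
Its width is at most $\beta\sqrt q\le\omega$. It has an embedding with $r=b=1$ and gain
$$\gamma=\beta\sqrt{1-\beta^2}\ge\frac{\omega}{3\sqrt q}\ge200\varepsilon .$$
Thus $zq=\Omega(\omega\sqrt q/\varepsilon)$ and $z^2q=\Omega(\omega^2/\varepsilon^2)$. Since $\sqrt q=\Omega(\min\{\sqrt d,\omega/\varepsilon\})$, Lemma 10 gives the claim. ∎

Taking $\omega=\sqrt d$ shows that, under (4), the deterministic complexity for unrestricted rows is $\Theta(mdL/\varepsilon)$ bits. For $m\le\omega^2/\varepsilon^2$, the additive $m$ in Theorem 2 is dominated, so the randomized bounds differ by a factor $O(\sqrt{\log2d})$.

Particular sets can be easier than their width suggests, a low-dimensional subspace being one example. The next theorem shows that sparse rows are essentially as hard as their width allows.

**Theorem 4.** *Assume (4), let $2\le s\le d$, and consider rows with at most $s$ nonzero entries.*

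*(a) Deterministic protocols need $\Omega(m\min\{\sqrt{sd}/\varepsilon,\ s/\varepsilon^2\}L)$ bits per window. Randomized protocols need $\Omega(\min\{\sqrt{msd}/\varepsilon,\ s/\varepsilon^2\}L)$ bits.*

*(b) Put $\Lambda=\log_2(2d/s)$. If $s\ge\Lambda$ and $\varepsilon\le\frac1{2500}\sqrt{s/(d\Lambda)}$, then deterministic protocols need $\Omega(m\sqrt{sd\Lambda}\,L/\varepsilon)$ bits per window, which matches Theorem 1. Randomized protocols then need $\Omega(\min\{\sqrt{msd\Lambda}/\varepsilon,\ s/\varepsilon^2\}L)$ bits.*

*Proof:* Let $\kappa=\lfloor s/2\rfloor\ge s/3$. Suppose the positive integers $r,q$ satisfy
$$r\le\kappa,\qquad q\le\lceil d/4\rceil,\qquad2^r\le4q/\kappa,\qquad rq\le\kappa/(2000\varepsilon)^2. \tag{5}$$
Since $r\le d/2$ and $d\ge4$, we have $r+q+1\le d$.

Given $X\in\{\pm1\}^{r\times q}$, group equal columns together and split each group into chunks of at most $\kappa$ columns. There are at most $q/\kappa+2^r\le5q/\kappa$ chunks. For a chunk $S\subseteq\{1,\dots,q\}$ whose columns equal $x$, take the vector
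$$\Big(\frac{x}{\sqrt{2r}},\ \frac{\mathbf 1_S}{\sqrt{2\kappa}},\ \sqrt{\frac{1-|S|/\kappa}{2}},\ 0,\dots,0\Big).$$
It is a unit vector with at most $r+\kappa\le s$ nonzero entries. These vectors form an embedding with
$$\alpha=\frac1{2\sqrt{r\kappa}},\qquad b=\frac{5q}\kappa,\qquad\gamma=\frac1{10}\sqrt{\frac{\kappa}{rq}} .$$
The last condition in (5) gives $z\ge1$ and $b\le\varepsilon^{-2}$. Lemma 10 yields the deterministic bound $\Omega(m\sqrt{s\,rq}\,L/\varepsilon)$ and the randomized bound $\Omega(\min\{\sqrt{ms\,rq}/\varepsilon,\ s/\varepsilon^2\}L)$.

For (a), take $r=1$ and $q=\min\{\lceil d/4\rceil,\lfloor\kappa/(2000\varepsilon)^2\rfloor\}$. Then $q\ge\kappa/2$, so (5) holds, and $q=\Omega(\min\{d,s/\varepsilon^2\})$.

For (b), take $q=\lceil d/4\rceil$ and $r=\lfloor\min\{\kappa,\Lambda\}\rfloor$, which is $\Omega(\Lambda)$. Then $2^r\le2d/s\le4q/\kappa$. Also $rq\le d\Lambda/2\le\kappa/(2000\varepsilon)^2$ by the assumption on $\varepsilon$. So (5) holds again. ∎

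## V. Conclusion

We have bounded the communication needed to track a covariance sketch over distributed sliding windows in terms of the Gaussian width of the row directions. For small $\varepsilon$ and large windows, the deterministic bound is optimal up to a constant factor in the worst case over sets of a given width. It is also optimal for sparse rows in the range of Theorem 4(b).

For randomized protocols, a factor $\sqrt{\log2d}$ remains between our bounds when $m\le\omega^2/\varepsilon^2$, and we have not shown that the additive term $mL$ is necessary. Efficient codebooks for classes other than sparse rows, and an experimental evaluation, are left for future work.
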